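# Global solutions to random quadratic programs lie on low-dimensional faces

Claude

*Autonomous unpublished manuscript*

**Abstract** We study the minimization of $x^T(Q_0+W)x+c^Tx$ over a compact convex set $K\subset\mathbb R^n$, where $K,Q_0,c$ are arbitrary and deterministic, and $W$ is drawn from the Gaussian orthogonal ensemble. Let $D$ be the dimension of the smallest face containing the global solution. We prove that $\sqrt D\le\sqrt\kappa+O(n^{1/6})$ in probability, uniformly in $K$ and $c$, where $\kappa$ is an explicit function of the eigenvalues of $Q_0$. The bound is asymptotically attained whenever $\kappa\gg n^{1/3}$. For $Q_0=0$ we show that $\mathbb ED\le1+2n^{1/3}$, whereas counting eigenvalues gives about $n/2$. For $Q_0=0$ we also construct polytopes on which $D$ grows at least logarithmically, so the dimension-free sparsity known for the simplex does not extend to all polytopes. A bound of order $\sqrt n$ is obtained for a class of smooth non-Gaussian entries, and we show that $n/2$ cannot be improved for random signs.

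**Keywords** Quadratic optimization · Sparse solutions · Active constraints · Random matrices · Smoothed analysis

**Mathematics Subject Classification** 90C20 · 90C26 · 60B20

## 1 Introduction

The subject of this paper is the quadratic program (QP)

$$\begin{aligned}\min\quad&F(x)=x^TQx+c^Tx\\ s.t.\quad&x\in K,\end{aligned}\tag{1}$$

where $K\subset\mathbb R^n$ is nonempty, compact and convex, and $Q=Q_0+W$. The set $K$, the vector $c$ and the symmetric matrix $Q_0$ are deterministic, while $W$ is a random symmetric matrix.

For $x\in K$, let $d(x)$ be the dimension of the smallest face of $K$ containing $x$, and let $D$ be the largest value of $d$ at a global solution. This is the natural measure of sparsity for general constraints. On the standard simplex, $d(x)+1$ is the number of nonzero elements of $x$. On $\{x\ge0:Ax=b\}$ with $A$ of rank $m$, that number is at most $m+d(x)$. On a box, $d(x)$ counts the variables strictly between their bounds.

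Our starting point is the work of Chen, Peng and Zhang [6] on the simplex. They showed that the support of the global solution is bounded in probability when the entries of $Q$ are independent and identically distributed with a concave distribution function. Chen and Peng [5] treated Gaussian matrices and discussed some other classes of QPs, and Chen and Pittel [7] enlarged the class of distributions. For the Gaussian orthogonal ensemble (GOE), Chen [3] recently proved that the solution is a vertex of the simplex with high probability; the associated semidefinite relaxation is analyzed in [4].

In their conclusions, the authors of [6] raise the question of which more general problem structures have sparse solutions. The methods just cited rely on order statistics of the entries and on summation over supports. Such a summation can handle a polytope with few faces, but it says nothing about an arbitrary feasible set. To our knowledge, the only bound available in that generality is the one of Hager et al. [10]: $D$ is at most the number of nonnegative eigenvalues of $Q$. As noted in [6], this number is of order $n$ for a random matrix. For the GOE it is about $n/2$ by the semicircle law [16].

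We show that sparsity requires no structure in the constraints. Let $a_1\ge\dots\ge a_n$ be the eigenvalues of $Q_0$, and define

$$g_k(\omega)=\sum_{i=1}^k\frac1{a_i-\omega},\qquad \kappa=\max\{k\ge1:\ g_k(\omega)\le\omega\text{ for some }\omega<a_k\},\tag{2}$$

with $\kappa=0$ if there is no such $k$. Our main result (Theorem 3.4) states that if $W$ is a GOE matrix, then for every $K$, $c$ and $t\ge0$,

$$\mathbb P\Big(\sqrt D>\sqrt\kappa+4n^{1/6}(1+t)^{1/3}\Big)\le e^{-t^2}.\tag{3}$$

A suitable cube attains $\sqrt D\ge\sqrt\kappa-O(1)$ in probability (Theorem 3.5). Thus, when $\kappa\gg n^{1/3}$, the typical value of $D$ for the worst feasible set is $(1+o(1))\kappa$.

For $Q_0=\mu I$ with $\mu\ge0$ we have $\kappa=\min\{n,\lfloor\mu^2/4\rfloor\}$. This gives a sharp statement in the setting of smoothed analysis [14]. If an arbitrary matrix of norm at most one is perturbed by $\sigma W$, where $\frac12n^{-1/2}\le\sigma\ll n^{-1/6}$, then the worst-case dimension of the optimal face is $(1+o(1))/(4\sigma^2)$.

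For a pure GOE objective we obtain $\mathbb ED\le1+2n^{1/3}$, and $\mathbb ED=O(\sqrt{\log N})$ on every polytope with $N$ vertices. One might hope for an absolute constant, as on the simplex. We prove that this is false, by constructing polytopes on which $D$ is at least of order $\log n$. The exact worst-case order for $Q_0=0$ remains open.

The upper bounds rest on a property of global solutions: $x^*$ stays optimal when we add to $Q$ a positive semidefinite matrix that annihilates $x^*$. We turn this into a one-sided integration by parts formula, in which the test matrix may depend on $x^*$ in any measurable way. We can then use the resolvent of the Hessian on the optimal face, although that face is selected by the random data. Integration by parts against resolvents is standard in random matrix theory [13], as is integration by parts against Gibbs weights in the theory of spin glasses [12]. Our logarithmic example is modeled on Derrida's generalized random energy model [2,9].

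Section 2 develops the probabilistic tools, and Section 3 proves the main result. Section 4 gives the logarithmic example, Section 5 treats other distributions, and Section 6 lists open questions.

We use the following notation. $\mathbb S^n$ is the space of symmetric $n\times n$ matrices, with $\langle X,Y\rangle=\operatorname{Tr}(XY)$, spectral norm $\|\cdot\|$, Frobenius norm $\|\cdot\|_F$ and entrywise product $\circ$. A GOE matrix has independent entries $W_{ij}\sim N(0,1)$ for $i<j$ and $W_{ii}\sim N(0,2)$. We put $u(x)=x/\|x\|$ for $x\ne0$, and let $u(0)$ be a fixed unit vector. The letter $C$ denotes constants that may change from line to line.

## 2 Some probabilistic inequalities

Suppose that the entries $W_{ij}$, $i\le j$, are independent with positive $C^1$ densities $f_{ij}$, and that each $\xi_{ij}=-(f_{ij}'/f_{ij})(W_{ij})$ is integrable. Let $\Xi\in\mathbb S^n$ have off-diagonal entries $\xi_{ij}$ and diagonal entries $2\xi_{ii}$. For a $C^1$ map $P:\mathbb S^n\to\mathbb S^n$, define

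$$\mathcal SP=\langle\Xi,P\rangle-2\operatorname{div}P,\qquad\operatorname{div}P=\sum_{i\le j}\frac{\partial P_{ij}}{\partial W_{ij}}.$$

For the GOE we have $\Xi=W$.

We first fix a global solution. The direction space of the smallest face containing $x$ is

$$\Lambda(x)=\bigcup_{m\ge1}m\big((K-x)\cap(x-K)\big).$$

The distance from a fixed vector to the $m$th set is lower semicontinuous in $x$. Hence the projection onto $\Lambda(x)$ and the dimension $d(x)$ are Borel functions of $x$.

The optimal value of (1) is concave in $W$, and $xx^T$ is a supergradient for every solution $x$. Since concave functions are differentiable almost everywhere, the solution is almost surely unique up to sign. Two feasible points $\pm x\ne0$ have equal objective values exactly when $c^Tx=0$. From each such pair we discard the point with smaller $d$, breaking ties lexicographically. The remaining Borel set $K'$ almost surely contains exactly one global solution $x^*$, and $D=d(x^*)$. We write $u^*=u(x^*)$.

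Call $P:K\times\mathbb S^n\to\mathbb S^n$ a *regular field* if $P(x,W)=p(\theta(x),W)$, where $\theta$ is a Borel map into a compact metric space, and $p$ and its first derivatives in $W$ are bounded and jointly continuous. The operator $\mathcal S$ always acts with $x$ held fixed.

**Theorem 2.1** *Let $P$ be a regular field with $P(x,W)\succeq0$ and $P(x,W)x=0$ for all $x$ and $W$. Then*

$$\mathbb E\,(\mathcal SP)(x^*,W)\ge0.$$

*Proof* We have $|\mathcal SP|\le C(1+\|\Xi\|)$ uniformly in $x$, which justifies the limits below by dominated convergence.

Fix $\varepsilon>0$. By Lusin's theorem, there is a compact set $K_0\subset K'$ on which $\theta$ is continuous, with $\mathbb P(x^*\in K_0)\ge1-\varepsilon$. By the argument above, $F$ almost surely has a unique minimizer $x^0$ on $K_0$. Moreover, $x^0=x^*$ whenever $x^*\in K_0$.

Let $K_m$ be a finite $(1/m)$-net of $K_0$, let $\beta=m(1+\log|K_m|)$, and put

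$$\pi_x=\frac{e^{-\beta F(x)}}{\sum_{y\in K_m}e^{-\beta F(y)}},\qquad x\in K_m.$$

Integration by parts in each $W_{ij}$ gives

$$\begin{aligned}\mathbb E\sum_x\pi_x(\mathcal SP)(x,W)&=2\,\mathbb E\sum_x\sum_{i\le j}P_{ij}(x,W)\frac{\partial\pi_x}{\partial W_{ij}}\\&=2\beta\,\mathbb E\sum_{x,y}\pi_x\pi_y\big(y^TP(x,W)y-x^TP(x,W)x\big)\ \ge\ 0.\end{aligned}$$

Since $\sum_x\pi_xF(x)\le\min_{K_m}F+1/m$, the measure $\pi$ almost surely converges weakly to the point mass at $x^0$ as $m\to\infty$. The function $\mathcal SP$ is continuous in $x$ on $K_0$, so $\mathbb E(\mathcal SP)(x^0,W)\ge0$. Now let $\varepsilon\to0$. □

**Corollary 2.2** *Let $\Phi$ be a regular field with $\Phi(x,W)u(x)=0$ and $\|\Phi(x,W)\|\le b$ for all $x$ and $W$. Let $\mathcal E=\{x^*\in\mathcal A\}$ for a Borel set $\mathcal A$. Then*

$$\mathbb E\big[1_{\mathcal E}(\mathcal S\Phi)(x^*,W)\big]\le b\,\mathbb E\big[1_{\mathcal E}(\operatorname{Tr}\Xi-u^{*T}\Xi u^*)\big].$$

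*Proof* Apply Theorem 2.1 to $P=1_{\mathcal A}(x)\big(b(I-u(x)u(x)^T)-\Phi\big)$. □

The next lemma collects standard Gaussian estimates. The expression in part (a) is the one that locates the spectral edge in free probability [11], and the comparison argument is as in [8].

**Lemma 2.3** *(a) Let $G$ be a $k\times k$ GOE matrix, $A=\operatorname{diag}(a_1,\dots,a_k)$ and $\omega<\min_ia_i$. Then $\mathbb E\lambda_{\min}(A+G)\ge\omega-g_k(\omega)$, and for $t\ge0$,*

$$\mathbb P\big(\lambda_{\min}(A+G)\le\omega-g_k(\omega)-t\big)\le e^{-t^2/4}.$$

*In particular, $\mathbb E\lambda_{\min}(G)\ge-2\sqrt k$.*

*(b) If $W$ is an $n\times n$ GOE matrix and $\mathbb P(\mathcal E)>0$, then*

$$\mathbb E[\operatorname{Tr}W-\lambda_{\min}(W)\mid\mathcal E]\le2\sqrt n\Big(1+\sqrt{\log(1/\mathbb P(\mathcal E))}\Big).$$

*Proof* For unit vectors $v,w$ we have $\mathbb E(v^TGv-w^TGw)^2=4(1-(v^Tw)^2)\le4\|v-w\|^2$. Let $h$ be a standard normal vector. The Sudakov–Fernique inequality [1] gives

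$$-\mathbb E\lambda_{\min}(A+G)\le\mathbb E\max_{\|v\|=1}\big(2h^Tv-v^T(A-\omega I)v\big)-\omega\le g_k(\omega)-\omega.$$

As a function of independent standard normal variables, $\lambda_{\min}$ is $\sqrt2$-Lipschitz, so Gaussian concentration gives the tail bound. The last claim in (a) is the case $A=0$, $\omega=-\sqrt k$.

For (b), the variable $Y=\operatorname{Tr}W-\lambda_{\min}(W)$ is the sum of the $n-1$ largest eigenvalues. It is $\sqrt{2n}$-Lipschitz and has mean at most $2\sqrt n$. Thus $\mathbb Ee^{\lambda(Y-\mathbb EY)}\le e^{n\lambda^2}$. By Jensen's inequality, $\mathbb E[Y\mid\mathcal E]-\mathbb EY\le n\lambda+\lambda^{-1}\log(1/\mathbb P(\mathcal E))$ for $\lambda>0$. It remains to optimize over $\lambda$. □

We now compute $\mathcal S$ on the test matrices that we shall use.

**Lemma 2.4** *Let $A=\operatorname{diag}(a_1,\dots,a_k)$ and $z>0$, and let $B(s)=\operatorname{diag}(B_1(s),\dots,B_k(s))$ be $C^1$. For $G\in\mathbb S^k$ with $A+G+zI\succ0$, put*

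$$R=(A+G+zI)^{-1},\qquad s=\operatorname{Tr}R,\qquad\Phi(G)=\tfrac12\big(B(s)R+RB(s)\big).$$

*Then the operator $\mathcal S$ of the $k\times k$ GOE satisfies*

$$\mathcal S\Phi=\sum_{i=1}^kB_i(s)\big(1-(a_i+z-s)R_{ii}\big)+\operatorname{Tr}(BR^2)+2\operatorname{Tr}(B'R^3).\tag{4}$$

*Proof* From $RG=I-R(A+zI)$ we get $\langle G,\Phi\rangle=\sum_iB_i(1-(a_i+z)R_{ii})$. The derivative of $R$ in a direction $E$ is $-RER$. Hence

$$-\frac{\partial R_{ij}}{\partial G_{ij}}=R_{ii}R_{jj}+R_{ij}^2\quad(i<j),\qquad-\frac{\partial R_{ii}}{\partial G_{ii}}=R_{ii}^2.\tag{5}$$

Since $\Phi_{ij}=\frac12(B_i+B_j)R_{ij}$, differentiating $R$ contributes

$$\sum_{i,j}B_i(R_{ii}R_{jj}+R_{ij}^2)=s\operatorname{Tr}(BR)+\operatorname{Tr}(BR^2)$$

to $-2\operatorname{div}\Phi$. Differentiating $B$ contributes $-2$ times the derivative of $s$ in the direction $\frac12(B'R+RB')$, which is $2\operatorname{Tr}(B'R^3)$. □

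## 3 The dimension of the optimal face

In this section $W$ is a GOE matrix. Let $k(x)$ be the dimension of $\Lambda(x)\cap u(x)^\perp$, and put $k^*=k(x^*)$. Then

$$D\le k^*+1.$$

Choose, as a Borel function of $x$, an $n\times k(x)$ matrix $U(x)$ whose columns form an orthonormal basis of this subspace, and for which $U^TQ_0U$ is diagonal with nonincreasing entries.

We begin by combining the second-order optimality condition with Corollary 2.2.

**Proposition 3.1** *Let $a_1\ge\dots\ge a_n$ be the ordered eigenvalues of $Q_0$, or upper bounds for them, and let $A_k=\operatorname{diag}(a_1,\dots,a_k)$. Fix $z>0$ and $\mathcal I\subset\{0,\dots,n\}$. Suppose that for each $k\in\mathcal I$ there are $C^1$ functions $B_1,\dots,B_k$ with values in $[0,1]$ such that (4), with $A=A_k$, is at least $\gamma_k$ whenever $A_k+G\succeq0$. Then*

$$\mathbb E\big[1_{\{k^*\in\mathcal I\}}\gamma_{k^*}\big]\le\frac1z\,\mathbb E\big[1_{\{k^*\in\mathcal I\}}(\operatorname{Tr}W-u^{*T}Wu^*)\big].\tag{6}$$

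*Proof* If $h\in\Lambda(x^*)$, then $x^*\pm\varepsilon h$ are feasible for small $\varepsilon$, so $h^TQh\ge0$. Cauchy's interlacing theorem gives $U^TQ_0U\preceq A_k$. Therefore

$$A_{k^*}+U(x^*)^TWU(x^*)\succeq0.\tag{7}$$

Fix $\varepsilon>0$. Let $\psi:\mathbb R\to[0,(1+\varepsilon)/z]$ be smooth, with bounded derivative, and equal to $1/(\lambda+z)$ on a neighborhood of $[0,\infty)$. For $k\in\mathcal I$, define $\Phi_k$ on all of $\mathbb S^k$ as in Lemma 2.4, but with $R=\psi(A_k+G)$. For other $k$, put $\Phi_k=0$. The field

$$\Phi(x,W)=U(x)\,\Phi_{k(x)}\big(U(x)^TWU(x)\big)\,U(x)^T$$

is regular, annihilates $u(x)$, and has norm at most $(1+\varepsilon)/z$.

The divergence is the trace of the differential, and $U^TU=I$. Consequently $(\mathcal S\Phi)(x,W)=(\mathcal S\Phi_k)(U^TWU)$. By (7), this is at least $\gamma_{k^*}$ at $x=x^*$ when $k^*\in\mathcal I$. Apply Corollary 2.2 and let $\varepsilon\to0$. □

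We first treat a simple case, which includes the purely random objective.

**Theorem 3.2** *Let $W$ be a GOE matrix and $Q_0\preceq0$. Put $w=-\mathbb E\,u^{*T}Wu^*$. For every compact convex $K$ and every $c$,*

$$\mathbb ED\le1+3(w/4)^{2/3}\le1+2n^{1/3}.$$

*Proof* Take $a_i=0$ and $B=I$. Then (4) is at least $k-zs+s^2\ge k-z^2/4$. With $\mathcal I=\{0,\dots,n\}$, inequality (6) gives

$$\mathbb Ek^*\le\frac{z^2}4+\frac wz\qquad\text{for all }z>0.$$

This forces $w\ge0$, and the infimum of the right side is $3(w/4)^{2/3}$. Finally, $w\le2\sqrt n$ by Lemma 2.3(a). □

The quantity $w$ is smaller when $x^*$ is sparse, which allows the bound to improve itself.

**Corollary 3.3** *Let $W$ be a GOE matrix, $Q_0\preceq0$ and $n\ge2$. There is an absolute constant $C$ such that the following hold for every $c$.*

*(a) If $K=\{x\ge0:Ax=b\}$ is nonempty and bounded, and $A$ has rank $m$, then the number $\|x^*\|_0$ of nonzero elements satisfies*

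$$\mathbb E\|x^*\|_0\le m+C\big((m\log n)^{1/3}+\sqrt{\log n}\big).$$

*(b) If $K$ is a polytope with $N\ge2$ vertices, then $\mathbb ED\le C\sqrt{\log N}$.*

*Proof* In (a), $\|x^*\|_0\le m+D$, so $x^*$ lies in the span of at most $m+D$ of the $N=n$ unit vectors. In (b), Carathéodory's theorem gives the same statement for the vertices, with $m=1$.

Consider a subspace spanned by $\ell\ge1$ of these $N$ vectors. By Lemma 2.3(a), the least eigenvalue of $W$ on it is below $-2\sqrt\ell-\sqrt{8\ell\log N}-y$ with probability at most $N^{-2\ell}e^{-y^2/4}$, for $y\ge0$. These probabilities sum to at most $e^{-y^2/4}$ over all subspaces and all $\ell$. Jensen's inequality now gives $w\le C\sqrt{(m+\mathbb ED)\log N}$. By Theorem 3.2,

$$\mathbb ED\le C\big((m+\mathbb ED)\log N\big)^{1/3}.$$

Both claims follow by considering separately $\mathbb ED\le m$ and $\mathbb ED>m$. □

We now come to the main result, in which $Q_0$ is unrestricted.

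**Theorem 3.4** *Let $W$ be a GOE matrix, let $Q_0\in\mathbb S^n$, and define $\kappa$ by (2). For every compact convex $K$, every $c$ and every $t\ge0$,*

$$\mathbb P\Big(\sqrt D>\sqrt\kappa+4n^{1/6}(1+t)^{1/3}\Big)\le e^{-t^2}.$$

*Proof* Put

$$z=n^{1/6}(1+t)^{1/3}\ge1,\qquad j_0=\kappa+1,\qquad j=j_0+\big\lceil4z(\sqrt{j_0}+z)\big\rceil,$$

and let $\mathcal E=\{k^*>j+4z^2\}$. Outside $\mathcal E$,

$$D\le j+4z^2+1\le\kappa+4z\sqrt\kappa+15z^2\le(\sqrt\kappa+4z)^2.$$

It suffices to prove $\mathbb P(\mathcal E)\le e^{-t^2}$. We may assume that $\mathbb P(\mathcal E)>0$, and hence that $j<n$.

By the definition of $\kappa$, we have $g_{j_0}(\omega)>\omega$ for all $\omega<a_{j_0}$. It follows that $a_{j_0}<2\sqrt{j_0}$, since otherwise $\omega=\sqrt{j_0}$ would violate this inequality. Therefore

$$g_j(\omega)\ge\omega+\frac{j-j_0}{2\sqrt{j_0}+2z}\ge\omega+2z\qquad\text{for }-2z\le\omega<a_j.\tag{8}$$

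Fix $k>j$. With $\lambda=\max\{a_j+z-s,0\}$, choose

$$B_i(s)=\frac{\lambda}{\lambda+a_i-a_j+z}\quad(i\le j),\qquad B_i(s)=1\quad(j<i\le k).$$

These functions take values in $[0,1]$ and are $(1/z)$-Lipschitz. They also satisfy $(a_i+z-s)B_i\le\lambda$ for every $i$. Suppose that $A_k+G\succeq0$. Since $R_{ii}\ge0$ and $\sum_iR_{ii}=s$, we obtain

$$\sum_{i=1}^kB_i\big(1-(a_i+z-s)R_{ii}\big)\ge k-j+\sum_{i\le j}B_i-\lambda s\ge k-j.\tag{9}$$

The last step is immediate if $\lambda=0$. If $\lambda>0$, then $-2z\le s-2z<a_j$, and (8) gives $\sum_{i\le j}B_i=\lambda g_j(s-2z)\ge\lambda s$.

Now mollify the functions $B_i$. This preserves their range and Lipschitz constant. Since $0\preceq R\preceq I/z$, it changes the left side of (9) by at most an arbitrarily small $\delta$, uniformly in $G$. The other terms of (4) satisfy

$$\operatorname{Tr}(BR^2)\ge0,\qquad2|\operatorname{Tr}(B'R^3)|\le2n/z^4\le2z^2.$$

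Proposition 3.1 thus applies with $\mathcal I=\{k:k>j+4z^2\}$ and $\gamma_k=2z^2-\delta$. Letting $\delta\to0$ and using Lemma 2.3(b), we find

$$2\sqrt n(1+t)=2z^3\le\mathbb E[\operatorname{Tr}W-\lambda_{\min}(W)\mid\mathcal E]\le2\sqrt n\Big(1+\sqrt{\log(1/\mathbb P(\mathcal E))}\Big).$$

Hence $\mathbb P(\mathcal E)\le e^{-t^2}$. □

The leading term cannot be lowered for any $Q_0$.

**Theorem 3.5** *Let $W$ be a GOE matrix and $c=0$. For every $Q_0$ and $t>0$ there is a cube $K\subset\mathbb R^n$, of dimension at most $n$, such that*

$$\mathbb P\big(\sqrt D\ge\sqrt\kappa-3t-1\big)\ge1-e^{-t^2/4}.$$

*Proof* We may assume that $\sqrt\kappa>3t+1$. Put $k=\kappa-\lceil3t\sqrt\kappa\rceil\ge1$, so that $\sqrt k\ge k/\sqrt\kappa\ge\sqrt\kappa-3t-1$.

We claim that $\omega-g_k(\omega)\ge t$ for some $\omega<a_k$. If $a_k\ge3\sqrt\kappa$, then $\omega=\sqrt\kappa$ gives $\omega-g_k(\omega)\ge\sqrt\kappa/2\ge t$. Otherwise take $\omega\in(0,a_\kappa)$ with $g_\kappa(\omega)\le\omega$. Then

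$$\omega-g_k(\omega)\ge g_\kappa(\omega)-g_k(\omega)\ge\frac{\kappa-k}{3\sqrt\kappa}\ge t.$$

Let $K$ be a $k$-dimensional cube centered at $0$ in the span of the first $k$ eigenvectors of $Q_0$. By Lemma 2.3(a), $Q$ is positive definite on this span with probability at least $1-e^{-t^2/4}$. In that case $x^*=0$ and $D=k$. □

## 4 Polytopes with optimal faces of unbounded dimension

For $Q_0=0$, a fixed subspace of large dimension almost never carries a positive semidefinite form. The optimal face, however, is chosen by the data. We show that this choice can produce a growing number of convex directions.

**Theorem 4.1** *Let $W$ be a GOE matrix, $Q_0=0$ and $c=0$. There are polytopes $K_n\subset\mathbb R^n$ for which*

$$\mathbb P\Big(D\ge\tfrac1{40}\log_{10}n-2\Big)\to1\qquad(n\to\infty).$$

Put $k=2\lfloor\frac1{40}\log_{10}n\rfloor$, so that $10^k\le n^{1/20}$. For $t\in\mathbb R^k$ define

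$$q_l=1+\sum_{i\le l}t_i^2,\qquad\sigma_l=t_l\sqrt{4q_{l-1}+2t_l^2},\qquad\Psi(t)=\sum_{l=1}^k\sigma_l,$$

and let $t^\circ_l=10^{-l}$. The following lemma is proved in Appendix A.

**Lemma 4.2** *For large $n$ there is a cube $T$ of dimension $k/2-1$, centered at $t^\circ$, on which $|t_l-t_l^\circ|\le t_l^\circ/10$ for all $l$, and such that $\Psi(t)\le\Psi(t^\circ)-n^{-1/6}$ on the relative boundary $\partial T$.*

*Proof of Theorem 4.1* Let $p=\lfloor(n-1)/k\rfloor$, $\varepsilon=p^{-1/4}$, $N=\lfloor e^{\sqrt p/5}\rfloor$ and $S=\log N$. Note that $\varepsilon\sqrt S\le1$, and that $\Psi\le1$ on $T$.

Reserve one coordinate, with unit vector $e_0$, and $k$ disjoint blocks of $p$ coordinates. In block $l$ choose a set $V_l$ of $N$ unit vectors whose pairwise inner products are at most $\varepsilon$ in absolute value. Normalized random sign vectors have this property with positive probability, by Hoeffding's inequality and $N^2e^{-\sqrt p/2}<1$. After changing signs, we may assume that their first coordinates in the block are positive. Thus $0\notin\operatorname{conv}V_l$. Define

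$$K_n=\Big\{x(t,v)=e_0+\sum_{l=1}^kt_lv_l:\ t\in T,\ v_l\in\operatorname{conv}V_l\Big\}.$$

This is an affine image of the polytope $\{(t,y):t\in T,\ y_l\in t_l\operatorname{conv}V_l\}$.

Fix $t\in T$ and $v,v'\in V=V_1\times\dots\times V_k$. Write $x_l=e_0+\sum_{i\le l}t_iv_i$, define $x_l'$ likewise, and put

$$Z_l=-t_lv_l^TWx_{l-1}'-t_lv_l'^TWx_{l-1}-t_l^2v_l^TWv_l'.$$

Then $W_{00}-x(t,v)^TWx(t,v')=\sum_lZ_l$. The variables $Z_l$ involve disjoint sets of entries of $W$, so they are independent. Let $\nu_l=1$ if $v_l=v_l'$, and $\nu_l=2$ otherwise. The identity $\operatorname{Cov}(a^TWb,a'^TWb')=(a^Ta')(b^Tb')+(a^Tb')(b^Ta')$ gives

$$\operatorname{Var}Z_l\le(1+\varepsilon)\sigma_l^2/\nu_l.\tag{10}$$

We first find a good point with $t=t^\circ$. Take $v'=v$, and choose $v_1,v_2,\dots$ successively so as to maximize $Z_l$. Given the earlier choices, the $N$ candidates for $Z_l$ are centered Gaussian variables with variance $\sigma_l^2$ and correlations at most $\varepsilon$. By comparison with independent variables, their maximum has mean at least $\sigma_l\sqrt{1-\varepsilon}\,(\sqrt{2S}-C)=\sigma_l(\sqrt{2S}-O(1))$. Its variance is at most $\sigma_l^2$. By Chebyshev's inequality, with probability at least $1-1/k$ we obtain $x\in K_n$ with

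$$W_{00}-x^TWx\ge\sqrt{2S}\,\Psi(t^\circ)-O(k).\tag{11}$$

Next we bound all points with a given $t\in T$. Put

$$\lambda_l=\nu_l\sqrt{2S}/\sigma_l,\qquad\bar Z_l=Z_l-(1+\varepsilon)\sqrt{2S}\,\sigma_l,\qquad Y_j=\sum_{l\le j}\lambda_l\bar Z_l.$$

By (10), $\mathbb Ee^{\lambda_l\bar Z_l}\le N^{-\nu_l}$. Hence the sum of $\mathbb Ee^{Y_j}$ over all choices of $(v_l,v_l')_{l\le j}$ is at most $2^j$. For $y>0$, it follows that with probability at least $1-2^{k+1}e^{-y}$ we have $Y_j\le y$ for all $j,v,v'$.

On $T$ we have $\sigma_{l+1}\le\sigma_l/2$, so $1\le\lambda_1\le\dots\le\lambda_k$. With $1/\lambda_{k+1}=0$, summation by parts gives

$$\sum_l\bar Z_l=\sum_jY_j\Big(\frac1{\lambda_j}-\frac1{\lambda_{j+1}}\Big)\le y.$$

Every point of $K_n$ with parameter $t$ is a convex combination of the points $x(t,v)$, $v\in V$. Thus every such point $x$ satisfies

$$W_{00}-x^TWx\le(1+\varepsilon)\sqrt{2S}\,\Psi(t)+y.$$

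Apply this with $y=2k\log(6n)$ to a $(1/n)$-net of $\partial T$ with at most $(3n)^k$ points. Moving $t$ by $1/n$ changes the objective by at most $4\|W\|/n$, which is below one with probability tending to one. Consequently, with probability tending to one, every $x=x(t,v)$ with $t\in\partial T$ satisfies

$$W_{00}-x^TWx\le\sqrt{2S}\,\big(\Psi(t^\circ)-n^{-1/6}\big)+O(\log^2n).\tag{12}$$

Since $\sqrt S$ is of order $(n/k)^{1/4}$, we have $\sqrt S\,n^{-1/6}\gg\log^2n$. Comparing (11) and (12), we conclude that $x^*=x(t,v)$ with $t$ in the relative interior of $T$. The vectors $v_l$ are nonzero and orthogonal, so $t'\mapsto x(t',v)$ is an injective affine map from $T$ into $K_n$. Hence $D\ge k/2-1$. □

## 5 Other distributions

Theorem 2.1 does not require Gaussian entries. For a centered density $f$, let $\tau(y)=f(y)^{-1}\int_y^\infty sf(s)\,ds$ be its Stein kernel. With $\xi=-f'/f$, it satisfies

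$$\tau\xi-\tau'=y.\tag{13}$$

**Assumption 5.1** The entries $W_{ij}$, $i\le j$, are independent and centered, with positive $C^1$ densities. Their Stein kernels satisfy $1/M\le\tau_{ij}\le M$ and $|\tau_{ij}'|\le M$.

A normal law has a constant kernel, so the assumption covers the matrices with i.i.d. standard normal entries used in the experiments of [6]. It also covers the sum of a bounded centered variable and an independent $N(0,\sigma^2)$ variable, with $M$ depending on the law. For such a sum, $0\le\tau(y)-\sigma^2=O(1/(1+|y|))$ and $\xi(y)=y/\sigma^2+O(1)$, so $\tau'$ is bounded by (13).

**Theorem 5.2** *Suppose that Assumption 5.1 holds and that $Q_0$ has at most $r$ eigenvalues larger than $\mu\ge0$. There is a constant $C$, depending only on $M$, such that for every compact convex $K$, every $c$ and every $t\ge0$,*

$$\mathbb P\big(D>r+C(\mu^2+\sqrt n\,(1+t))\big)\le2e^{-t^2}.$$

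*Proof* Intersect $\Lambda(x)\cap u(x)^\perp$ with the span of the eigenvectors of $Q_0$ whose eigenvalues are at most $\mu$. Let $U=U(x)$ be a Borel orthonormal basis of this subspace, and let $k=k(x)\ge d(x)-r-1$ be its dimension. As in (7), $\mu I+U^TWU\succeq0$ at $x^*$.

Fix $k_0\ge2M\mu^2$. We define the fields below when $k>k_0$, and set them to zero otherwise. Take $z=\sqrt{k/(2M)}\ge\mu$, and take $\psi\le2/z$ as in Proposition 3.1. Let $\Gamma\in\mathbb S^n$ have off-diagonal entries $\tau_{ij}(W_{ij})$ and diagonal entries $\tau_{ii}(W_{ii})/2$. With $u=u(x)$, put

$$R=U\psi(\mu I+U^TWU)U^T,\qquad H=\Gamma\circ R,\qquad\Phi=(I-uu^T)H(I-uu^T).$$

The field $\Phi$ is regular and annihilates $u$. All three matrices have Frobenius norm at most $C$.

Let $s=\operatorname{Tr}R$. At $x^*$, the derivative of $R$ in a direction $E$ is again $-RER$. Thus (13) and (5) give

$$\mathcal SH=\langle W,R\rangle-2\sum_{i\le j}\Gamma_{ij}\frac{\partial R_{ij}}{\partial W_{ij}}\ge k-(\mu+z)s+\frac{s^2}M\ge k-Mz^2=\frac k2.\tag{14}$$

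To pass from $H$ to $\Phi$, write $H-\Phi=uv^T+vu^T$ with $v=(I-\frac12uu^T)Hu$. Let $E_j=ue_j^T+e_ju^T$, and let $\partial_{E_j}$ denote the directional derivative in $W$. Then

$$\operatorname{div}(H-\Phi)=\sum_j\partial_{E_j}v_j.$$

Since $U^TE_jU=0$, we have $\partial_{E_j}R=0$. Hence $\partial_{E_j}H=Z\circ E_j$, where $Z=\Gamma'\circ R$ and $\Gamma'$ is the entrywise derivative. The vector $(Z\circ E_j)u$ is the $j$th column of

$$J=\operatorname{diag}(u)Z\operatorname{diag}(u)+\operatorname{diag}(Z(u\circ u)),$$

and $\|J\|_F\le2\|Z\|_F\le C$. Therefore $|\operatorname{div}(H-\Phi)|=|\operatorname{Tr}((I-\frac12uu^T)J)|\le C\sqrt n$, and

$$|\mathcal SH-\mathcal S\Phi|\le C(\|\Xi\|+\sqrt n).\tag{15}$$

Let $\mathcal E=\{k(x^*)>k_0\}$ and $Y=|\operatorname{Tr}\Xi|+\|\Xi\|+\sqrt n$. If $\mathbb P(\mathcal E)>0$, then Corollary 2.2, (14) and (15) give $k_0\le C\,\mathbb E[Y\mid\mathcal E]$.

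A variable with bounded Stein kernel is subgaussian, and (13) gives $|\xi_{ij}|\le M(|W_{ij}|+M)$. So the upper triangular entries of $\Xi$ are independent, centered and uniformly subgaussian. The standard bounds for sums and matrix norms [15] give $\mathbb E\exp(Y^2/(Cn))\le2$. By Jensen's inequality,

$$k_0\le C_1\sqrt{n\log(2/\mathbb P(\mathcal E))},$$

where $C_1$ depends only on $M$. Now choose $k_0=2M\mu^2+C_1t\sqrt n$. □

Some assumption on the distribution is necessary. For sign matrices, a single polytope makes the bound of [10] essentially tight.

**Theorem 5.3** *For every $n$ there is a polytope $K\subset\mathbb R^n$ with the following property. If $c=0$ and $Q$ is any symmetric matrix with entries $\pm1$ and with $n_+\ge3$ positive eigenvalues, then (1) has a unique global solution, and $D\ge n_+-2$.*

The proof is in Appendix B. For independent uniform signs, this polytope has $D=(\frac12+o(1))n$ with probability tending to one. By Theorem 5.2, adding independent normal noise of any fixed positive variance to the entries lowers this to $O(\sqrt n)$.

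## 6 Conclusions

We have shown that a GOE perturbation of the objective limits the dimension of the optimal face uniformly over all compact convex feasible sets. The limit is set by the spectral quantity $\kappa$, and it is asymptotically exact when $\kappa\gg n^{1/3}$.

Two questions remain open. First, for a pure GOE objective the worst-case order of $D$ lies between $\log n$ and $n^{1/3}$. We conjecture that it is $\log n$. Second, the uniform and exponential distributions studied in [6] do not satisfy Assumption 5.1. We do not know whether $D=o(n)$ holds for them on every feasible set.

## Appendix A

We prove Lemma 4.2. Write $\sigma_l=2t_l\rho_l$, where $\rho_l=\sqrt{1+r_l}$ and $r_l=\sum_{i<l}t_i^2+t_l^2/2$. At $t^\circ$ we have $1\le\rho_l\le1.01$. Consider the $(k/2)$-dimensional space of directions

$$\delta_{2j-1}=\alpha_j,\qquad\delta_{2j}=-10\alpha_j\qquad(1\le j\le k/2).$$

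Let primes denote derivatives along $\delta$ at $t^\circ$, and put $b_j=t^\circ_{2j-1}$. The products $t_i^\circ\delta_i$ cancel within each pair, so $r_{2j-1}'=r_{2j}'=b_j\alpha_j$. Also $r_l''\ge0$, and

$$\sum_lt_l^\circ r_l''=\sum_i\delta_i^2\Big(t_i^\circ+2\sum_{l>i}t_l^\circ\Big)\le\frac{11}9\sum_it_i^\circ\delta_i^2=\frac{121}9\sum_jb_j\alpha_j^2.$$

Since $\rho_l'=r_l'/(2\rho_l)$ and $\rho_l''\le r_l''/(2\rho_l)$, we get

$$\Psi''\le\sum_l\frac{2\delta_lr_l'+t_l^\circ r_l''}{\rho_l}\le\Big(2-\frac{20}{1.01}+\frac{121}9\Big)\sum_jb_j\alpha_j^2\le-4\sum_jb_j\alpha_j^2\le-\frac{10^{-k}}3\|\delta\|^2.$$

The last step uses $b_j\ge10^{1-k}$ and $\|\delta\|^2=101\sum_j\alpha_j^2$.

Choose a subspace of these directions that has dimension $k/2-1$ and is orthogonal to $\nabla\Psi(t^\circ)$. Let $T-t^\circ$ be a cube centered at $0$ in this subspace, with inradius $10^{-k}k^{-2}$. On this cube, $\|\delta\|\le10^{-k}k^{-3/2}$. This gives the first assertion for large $n$.

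Each $\sigma_l$ is the same smooth function of $t_l$ and $\sum_{i<l}t_i^2$. Hence the third derivatives of $\Psi$ along unit vectors are at most $Ck$ on the unit ball. For large $n$, Taylor's formula gives

$$\Psi(t^\circ+\delta)-\Psi(t^\circ)\le-\frac{10^{-k}}6\|\delta\|^2+Ck\|\delta\|^3\le-\frac{10^{-k}}{12}\|\delta\|^2$$

on $T$. On $\partial T$, the decrease is therefore at least $10^{-3k}/(12k^4)\ge n^{-3/20}/(12k^4)\ge n^{-1/6}$. □

## Appendix B

We prove Theorem 5.3. Let $\mathcal Q$ be the finite set of matrices in the statement, which we may assume to be nonempty. Choose $x_0$ with algebraically independent coordinates over the rationals. For $Q\in\mathcal Q$, put $p_Q=Qx_0\ne0$ and $y_Q=-p_Q/\|p_Q\|$.

The unit vectors $y_Q$ are distinct. Indeed, suppose that $y_Q=y_{Q'}$, and regard the rows of $Q$ and $Q'$ as linear forms $\ell_i$ and $\ell_i'$. Then $\ell_i\ell_j'=\ell_j\ell_i'$ at $x_0$, and hence identically. Two rows of $Q$ are not proportional, so unique factorization gives $\ell_i'=\gamma\ell_i$ for one $i$, and then for all $i$. The entries force $\gamma=\pm1$, and $y_Q=y_{Q'}$ forces $\gamma=1$.

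Let $L_Q$ be the intersection of the positive eigenspace of $Q$ with $\{y_Q,Qy_Q\}^\perp$. Its dimension is at least $n_+-2$. Let $C_Q$ be a cube of full dimension in $y_Q+L_Q$, centered at $y_Q$, and let $K_1$ be the convex hull of all these cubes. The function $p_Q^Ty$ is constant on $C_Q$, and $p_Q^Ty_{Q'}>p_Q^Ty_Q$ for $Q'\ne Q$. If the cubes are small enough, then $C_Q$ is exactly the face of $K_1$ on which $p_Q^Ty$ is minimal. Since $K_1$ is a polytope and $\mathcal Q$ is finite, there is $\alpha>0$ such that

$$p_Q^T(y-y_Q)\ge\alpha\operatorname{dist}(y,C_Q)\qquad(y\in K_1,\ Q\in\mathcal Q).$$

Take $K=x_0+\varepsilon K_1$. The objective at $x_0+\varepsilon y$ equals $x_0^TQx_0+2\varepsilon p_Q^Ty+\varepsilon^2y^TQy$. The functions $y^TQy$ are uniformly Lipschitz on $K_1$. Thus, for small $\varepsilon$, every minimizing $y$ lies in $C_Q$. For $y=y_Q+h\in C_Q$, the objective is a constant plus $\varepsilon^2h^TQh$, which is minimal only at $h=0$. The unique solution is therefore the center of a face of dimension $\dim L_Q\ge n_+-2$. □
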